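# A Conditionally Tight Round Lower Bound for Metric r-Gather in Component-Stable MapReduce

Claude

*Autonomous unpublished manuscript*

## Abstract

The r-gather problem asks for a partition of $n$ points into clusters of at least $r$ points each, with minimum radius. We study how many rounds of communication a constant-factor approximation needs.

In the LOCAL model we prove, unconditionally, that every constant factor needs $\Omega(\log n/\log\log n)$ rounds deterministically and $\Omega(\log\log n/\log\log\log n)$ rounds with randomization. Both bounds hold on trees of optimal radius at most 3, for a suitable $r$ depending on $n$.

We then consider MapReduce with $n^{\delta}$ words per server, for a constant $\delta<1$. Assuming the 1-vs-2 cycles conjecture, no component-stable algorithm achieves a constant factor on graph metrics in $o(\log\log\log n)$ rounds. The same holds for the factor $(\log\log n)^{1/4}$, even if clusters of only $\sqrt r$ points are accepted. The bound is tight: a randomized component-stable algorithm with $O(n^2)$ total memory computes a 16-approximation from a distance matrix in $O(\log\log\log n)$ rounds.

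## 1 Introduction

One way to publish sensitive records is to make each of them indistinguishable from several others [19]. Aggarwal et al. [1] formulated this as a metric clustering problem, **r-gather**, and showed that its best polynomial-time approximation factor is 2 unless $P=NP$. We write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.1** *Let $(P,d)$ be a metric space on $n$ points and let $r\le n$. An r-gather is a map $\sigma:P\to P$ such that every nonempty set $\sigma^{-1}(c)$, called a cluster, has at least $r$ points. Its radius is $\max_p d(p,\sigma(p))$, and $R^*$ is the smallest possible radius. An $\alpha$-approximation is an r-gather of radius at most $\alpha R^*$.*

Aghamolaei, Ghodsi and Miri [2] studied r-gather in MapReduce. Their $(3+\epsilon)$-approximation takes $O(1/\epsilon)$ rounds and needs the cluster centers to fit on one server. They ask whether this assumption can be removed and whether the round complexity can be improved. For Euclidean points, Epasto et al. [11] removed the assumption, with a constant factor in $O(\log^\epsilon n)$ rounds. Using geometric hashing, Bhore et al. [6] obtained the factor $O(\log\log\log n)$ in $O((\log\log n)^2)$ rounds.

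The lower bound in [2] concerns only factors below 2. To our knowledge, the best bound known for all constant factors was the $\Omega(\log^* n)$ LOCAL bound that symmetry breaking on a cycle gives [16]. The algorithm of [11] computes a ruling set, which is a set of separated centers close to all points, and strong lower bounds are known for ruling sets [3, 4]. These bounds do not transfer directly. A ruling set gives an r-gather, but the centers of an r-gather may be adjacent. The only constraint is a count of points.

In this paper we prove that the counting constraint alone is hard. Our main technical result (Theorem 7) says that a $T$-round rule forming clusters of radius $\beta$ in a regular tree can guarantee only $(T+\beta)^{O(\beta^2)}$ points per cluster, however large the degree is. The proof replaces the clustering by a real-valued flow and removes one round at a time. Table 1 lists the consequences. The MapReduce lower bound is conditional, and it does not cover unstable algorithms or inputs given by Euclidean coordinates.

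Table 1: Summary of results. The LOCAL rows are for $R^*\le3$. The MapReduce lower bound assumes the 1-vs-2 cycles conjecture.

| Conditions | Rounds | App. | Refs |
|---|---|---|---|
| **MapReduce:** | | | |
| few clusters | $O(1/\epsilon)$ | $3+\epsilon$ | [2] |
| Euclidean | $O(\log^\epsilon n)$ | $O(1)$ | [11] |
| geometric hashing | $O((\log\log n)^2)$ | $O(\log\log\log n)$ | [6] |
| lower bound, stable | not $o(\log\log\log n)$ | $\le(\log\log n)^{1/4}$ | Thm. 12 |
| any metric, stable | $O(\log\log\log n)$ | 16 | Thm. 14 |
| **LOCAL:** | | | |
| lower bound, deterministic | $\Omega(\log n/\log\log n)$ | $O(1)$ | Thm. 9 |
| lower bound, randomized | $\Omega(\log\log n/\log\log\log n)$ | $O(1)$ | Thm. 9 |
| randomized | $\mathrm{poly}(\log\log n)$ | 16 | Thm. 14 |

Several ingredients come from earlier work. Round elimination goes back to [16, 9], and the prefix sums in Lemma 5 parallel those for ruling sets in [3, 4]. Identifier graphs are from [8]. Turning sensitivity to distant inputs into a connectivity test is the idea of Ghaffari, Kuhn and Uitto [13], refined in [10]. What is new is the round elimination for flows in Section 3 and its connection to cluster sizes.

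## 2 Preliminaries

Points have distinct names in $[n]$. A randomized algorithm must succeed with probability at least $1-1/n$, and must respect its round and memory bounds for every random string. A graph is identified with its shortest-path metric. $B_t(v)$ is the ball of radius $t$ around $v$.

### 2.1 MapReduce

We use the MPC model [5] with $O(n^\delta)$ words per server, for a constant $\delta\in(0,1)$. There are polynomially many servers, and they share a random string. Sorting and prefix sums take $O(1)$ rounds [14].

A graph $G$ is given by its edge list. For constant $\alpha$ we also allow the input to be the full matrix of the metric $\min(d_G,D)$, for a constant $D>2\alpha$. This matrix can be computed from the edge list in $O(1)$ rounds.

**Definition 2.1** (after [13]) *An algorithm is component-stable if, on graphs of minimum degree at least $r$, the output $\sigma(v)$ is determined by $v$, the component of $v$ with its names, $n$, $r$ and the random string.*

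An unconditional superconstant lower bound in this model for a problem in $P$ would separate $P$ from $NC^1$ [17]. We therefore use the standard assumption (see [13]).

**1-vs-2 cycles conjecture.** *For every constant $\delta<1$, distinguishing one cycle of length $m$ from two cycles of length $m/2$, with $O(m^\delta)$ words per server and polynomially many servers, takes $\Omega(\log m)$ rounds.*

### 2.2 The LOCAL Model

In the LOCAL model [16], the graph to be clustered is also the communication network. Vertices know $n$ and $r$, and messages have unbounded size. After $T$ rounds, the output of $v$ is a function of $B_T(v)$ with its names, port numbers and random bits.

### 2.3 Labellings of a Regular Tree

Let $\mathbb T$ be the infinite $\Delta$-regular tree, with a root $o$ and a proper edge coloring by $[\Delta]$. For adjacent $u$ and $v$, the *$u$-side* of $uv$ is the component of $\mathbb T-uv$ that contains $u$.

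**Lemma 1** *For $\Delta\ge2$ and $L\ge1$ there is a simple graph $H$ on $N=(400\Delta^3)^{2L}$ vertices, with each edge given one color from $[\Delta]$, such that:*

- *$H$ has no cycle of length at most $2L$;*
- *any two disjoint sets of at least $N/(4\Delta)$ vertices are joined by an edge of every color.*

**Proof.** Independently for each pair of vertices, add an edge with probability $400\Delta^3/N$ and give it a uniformly random color. Two disjoint sets of size $N/(4\Delta)$ are joined by $25N$ edges of a given color in expectation. By the Chernoff bound there are fewer than $12N$ with probability at most $e^{-3N}$. There are at most $\Delta3^N$ choices of sets and color, so with probability above $1/2$ this happens for none of them.

The expected number of cycles of length at most $2L$ is at most $\sum_{k\le2L}(400\Delta^3)^k\le2N$. With probability at least $1/2$ there are at most $4N$. Take an outcome with both properties and delete one edge from each short cycle. □

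A *labelling* maps $V(\mathbb T)$ to $V(H)=[N]$ so that every edge goes to an edge of the same color. Paths of $\mathbb T$ become non-backtracking walks in $H$, so a labelling is injective on every ball of radius $L$. The *$t$-view* of $v$ lists the labels in $B_t(v)$, indexed by the color sequences of the paths from $v$.

We will often *paste* labellings. Suppose that for some neighbors $u$ of $v$ we have labellings $\varphi_u$ with $\varphi_u(v)=\varphi(v)$. Replacing $\varphi$ by $\varphi_u$ on the $u$-side, for all these $u$ at once, gives a labelling again.

## 3 Lower Bound for Local Rules

### 3.1 Flows

A *$t$-local flow* $f$ assigns a number $f(u\to v)\ge0$ to every directed edge in every labelling. This number depends only on the $t$-view of $u$ and the color of $uv$. For any function on directed edges, put
$$\mathrm{In}\,f(v)=\sum_{u}f(u\to v),\qquad \mathrm{Out}\,f(v)=\sum_u f(v\to u).$$
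A flow has *load* $\lambda$ if $\mathrm{Out}\,f(v)\le\lambda$ always holds. No conservation is required.

**Definition 3.1** *A $t$-scheme of depth $h$ is a sequence $f_0,\dots,f_h$ of $t$-local flows. A vertex $z$ is $j$-heavy if $\mathrm{In}\,f_j(z)>1$. The scheme is dominating if, in every labelling, every vertex is within distance $h-j$ of a $j$-heavy vertex for some $j$.*

We first treat flows that use no communication.

**Lemma 2** *For every 0-local flow $f$ of load $\varepsilon$ there is a labelling in which $\mathrm{In}\,f(v)\le3\varepsilon$ for all $v$.*

**Proof.** Let $f(a,i)$ be the amount that a vertex labelled $a$ sends along color $i$, or 0 if $a$ occurs in no labelling. Call $a$ *supported* in $U\subseteq[N]$ if for each color $i$ it has a color-$i$ neighbor $b_i\in U$, with $\sum_i f(b_i,i)\le2\varepsilon$. Start from $U=[N]$ and delete unsupported labels one at a time.

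Suppose $N/2$ labels get deleted. Let $A$ be the first $N/2$, and let $A'=[N]\setminus A$. Let $\mu_i$ be the mean of $f(\cdot,i)$ over $A'$, so $\sum_i\mu_i\le\varepsilon$. The set $A'_i=\{b\in A':f(b,i)\le2\mu_i\}$ has at least $N/4$ elements. By Lemma 1, fewer than $N/(4\Delta)$ labels of $A$ have no color-$i$ neighbor in $A'_i$. So some $a\in A$ has such a neighbor for every $i$. This $a$ was supported when it was deleted, a contradiction.

Hence the process ends with a nonempty $U$ in which every label is supported. Label $\mathbb T$ from the root outwards, giving the children of each vertex its supporting labels. Each vertex receives at most $2\varepsilon$ from its children and at most $\varepsilon$ from its parent. □

### 3.2 Removing One Round

Fix $t\ge1$ and a dominating $t$-scheme with loads $\lambda_0,\dots,\lambda_h$. The flow $F_j=f_0+\dots+f_j$ has load $\Lambda_j=\lambda_0+\dots+\lambda_j$. Assume $\Lambda_h\le\varepsilon\le1/8$.

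The *edge view* of $uv$ consists of its color and the labels on $B_{t-1}(u)\cup B_{t-1}(v)$. The edge view and the labels on the $u$-side together determine all flow sent by vertices of the $u$-side.

Root the $u$-side at $u$. Call it *$j$-quiet* if, for every $a<j$, each of its vertices at depth $a$ receives at most $1-\varepsilon$ of the flow $F_{j-1-a}$ from its children. Every side is 0-quiet.

Define $c_j(u\to v)$ as the minimum of $F_j(u\to v)$ over all labellings that have the given edge view and a $j$-quiet $u$-side. If there are none, it is $\infty$. Thus $c_j$ depends only on the edge view and the direction.

**Lemma 3** *In every labelling, every vertex $v$ satisfies:*

1. *$\mathrm{Out}\,c_0(v)\le\Lambda_0$;*
2. *if $j<h$ and $\mathrm{In}\,c_j(v)\le1-\varepsilon$, then $\mathrm{Out}\,c_{j+1}(v)\le\Lambda_{j+1}$;*
3. *$\mathrm{In}\,c_h(v)>1-\varepsilon$.*

**Proof.** Part 1 holds because $c_0\le F_0$.

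Suppose $\mathrm{In}\,c_j(v)\le1-\varepsilon$. For every neighbor $u$, paste in a $u$-side attaining $c_j(u\to v)$. This does not change $B_t(v)$, so it changes no edge view at $v$. In the new labelling all these sides are $j$-quiet, and $\mathrm{In}\,F_j(v)\le1-\varepsilon$.

If $j<h$, the $v$-side of every edge $vu$ is now $(j+1)$-quiet. So $c_{j+1}(v\to u)\le F_{j+1}(v\to u)$ in the new labelling. Summing over $u$ gives part 2.

If $j=h$, consider a vertex at distance $a\le h$ from $v$. It receives at most $1-\varepsilon$ of $F_{h-a}$ from its children, and at most $\varepsilon$ from its parent if it has one. So it is not $i$-heavy for any $i\le h-a$. This contradicts domination at $v$ and proves part 3. □

Next we turn the functions $c_j$ into $(t-1)$-local flows $g_j$. In the rest of this subsection, *view* means $(t-1)$-view, and $u_i$ is the color-$i$ neighbor of $v$. We define $g_j$ together with sets of views $W_0\supseteq W_1\supseteq\dots\supseteq W_h$.

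Let $W_0$ contain all views. Let $g_0(w,i)$ be the maximum of $c_0(v\to u_i)$ over labellings in which $v$ has view $w$. Pasting attains these maxima for all $i$ at once, so $g_0$ has load $\Lambda_0$ by Lemma 3.

For $j<h$ and $w\in W_j$, put
$$\hat g_{j+1}(w,i)=\max\big(c_{j+1}(v\to u_i)-g_j(u_i\to v)\big)_+ .$$
The maximum is over labellings in which $v$ has view $w$ and the view of $u_i$ is in $W_j$. An empty maximum is 0. Set
$$W_{j+1}=\Big\{w\in W_j:\ \sum_i\hat g_{j+1}(w,i)\le\Lambda_{j+1}\Big\}.$$
Let $g_{j+1}$ equal $\hat g_{j+1}$ on $W_{j+1}$ and 0 elsewhere.

By construction $g_j$ has load $\Lambda_j$. With $g_{-1}=0$, whenever adjacent $u$ and $v$ both have views in $W_j$,
$$c_j(u\to v)\le g_j(u\to v)+g_{j-1}(v\to u).\tag{1}$$
The *level* of a vertex is the largest $j\le h$ such that its view is in $W_j$.

**Lemma 4** *If $v$ has level $j$ and all its neighbors have level at least $j$, then $\mathrm{In}\,g_j(v)>1-4\varepsilon$.*

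**Proof.** In any labelling where $v$ and its neighbors have level at least $j$, summing (1) gives
$$\mathrm{In}\,c_j(v)\le\mathrm{In}\,g_j(v)+\varepsilon.\tag{2}$$
For $j=h$, the claim follows from part 3 of Lemma 3.

Let $j<h$, and let $w$ be the view of $v$. Since $w\notin W_{j+1}$, we have $\sum_i\hat g_{j+1}(w,i)>\Lambda_{j+1}$. For each $i$ whose term is positive, fix a labelling $\varphi_i$ attaining it. Let $x_i$ and $y_i$ be the values of $c_{j+1}(v\to u_i)$ and $g_j(u_i\to v)$ in $\varphi_i$. Then $y_i<x_i$, $y_i\le\varepsilon$ and $\sum_i x_i>\Lambda_{j+1}$.

Choose an inclusion-minimal set $I$ of these colors with $\sum_{i\in I}x_i>\Lambda_{j+1}$. Dropping one element leaves a sum of at most $\Lambda_{j+1}\le\varepsilon$. Hence $\sum_{i\in I}y_i\le2\varepsilon$.

Paste in the $u_i$-side of $\varphi_i$ for each $i\in I$. The views of $v$ and of the neighbors $u_i$ with $i\notin I$ do not change. For $i\in I$, the edge view of $vu_i$ becomes the one in $\varphi_i$. So all neighbors still have level at least $j$, and now $\mathrm{Out}\,c_{j+1}(v)>\Lambda_{j+1}$.

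Part 2 of Lemma 3 and (2) give $\mathrm{In}\,g_j(v)>1-2\varepsilon$ in the new labelling. The colors in $I$ contribute at most $2\varepsilon$ to this sum. The other colors contribute more than $1-4\varepsilon$, and they contribute the same amount in the original labelling. □

**Lemma 5** *There is a dominating $(t-1)$-scheme of depth $h$ with loads $\Lambda_j/(1-4\varepsilon)$, for $j=0,\dots,h$.*

**Proof.** Take the flows $g_j/(1-4\varepsilon)$. Start at any vertex and move to a neighbor of lower level for as long as one exists. If the walk stops at level $j$, it has made at most $h-j$ steps. Its last vertex is $j$-heavy by Lemma 4. □

### 3.3 Analysis

**Theorem 6** *For every $t$-local flow $f$ of load 1 and every $h\ge0$, there is a labelling in which $\mathrm{In}\,f(v)\le16(t+1)^{h+1}$ for all $v\in B_h(o)$.*

**Proof.** Put $M=16(t+1)^{h+1}$ and $\varepsilon=1/(8(t+1))$, and suppose the claim fails. The color-preserving automorphisms of $\mathbb T$ are transitive on vertices, so $(f/M,0,\dots,0)$ is a dominating $t$-scheme of depth $h$.

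Apply Lemma 5 repeatedly. Since $\sum_{i\le j}\binom{s+i}{i}=\binom{s+1+j}{j}$, after $s\le t$ applications we have
$$\Lambda_j\le\frac1M\binom{s+j}{j}(1-4\varepsilon)^{-s}\le\frac{2(t+1)^h}{M}=\varepsilon .$$
So the lemma can be applied $t$ times. We obtain a dominating 0-scheme whose flows have total load at most $\varepsilon$. Applying Lemma 2 to their sum gives a labelling with no heavy vertex, a contradiction. □

A *$(T,\beta)$-rule* assigns to each vertex $v$ a center $\sigma(v)\in B_\beta(v)$. The color sequence of the path from $v$ to $\sigma(v)$ must depend only on the $T$-view of $v$. For $T\ge\beta\ge1$, define
$$q=16\beta(T+\beta)^{2\beta}+1,\qquad Q=q^\beta=(T+\beta)^{O(\beta^2)}.$$

**Theorem 7** *For every $(T,\beta)$-rule and every degree $\Delta\ge2$, there is a labelling in which the cluster of $o$ has at most $Q$ vertices.*

**Proof.** Put a token on every vertex. In each of $\beta$ steps, every token that has not reached its center moves one edge towards it. Let $\tau_s(u)$ be the number of tokens on $u$ after $s$ steps, so $\tau_0=1$. Define
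$$f(u\to v)=\sum_{\substack{0\le s<\beta\\ \tau_s(u)\le q^s}}\frac{\#\{\text{tokens moving from $u$ to $v$ in step $s+1$}\}}{q^s}.$$
This flow is $(T+\beta-1)$-local and has load $\beta$. Apply Theorem 6 to $f/\beta$ with $h=2\beta-1$. We get a labelling with $\mathrm{In}\,f(v)\le q-1$ for all $v\in B_{2\beta-1}(o)$.

Suppose the cluster of $o$ has more than $Q$ vertices, and let $z=\sigma(o)$. Then $\tau_\beta(z)>q^\beta$. Take the smallest $s$ for which some $v\in B_{\beta-s}(z)$ has $\tau_s(v)>q^s$. We have $s\ge1$.

By minimality, $v$ and all its neighbors have $\tau_{s-1}\le q^{s-1}$. So more than $q^s-q^{s-1}$ tokens enter $v$ in step $s$, and each adds $q^{-(s-1)}$ to $\mathrm{In}\,f(v)$. Thus $\mathrm{In}\,f(v)>q-1$. But $v\in B_{2\beta-1}(o)$, a contradiction. □

In the next two sections we use the parameters
$$r=\Delta=(Q+1)^2,\qquad L=T+2\beta,\qquad B=B_L(o).\tag{3}$$
Then $\log r=O(\beta^2\log(T+\beta))$, and both $N$ and $|B|$ are $r^{O(T)}$. The cluster of $o$ lies in $B_{2\beta}(o)$, so it is determined by the labels on $B$.

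**Lemma 8** *Label $\mathbb T$ by independent samples from any one distribution. Under every $(T,\beta)$-rule that reads these labels, the cluster of $o$ has at most $Q$ vertices with probability at least $N^{-|B|}$.*

**Proof.** Draw an independent sample $\xi_a$ for every $a\in[N]$. Substituting $\xi_a$ for $a$ gives a rule on $H$-labellings. By Theorem 7, for every outcome $\xi$, some $H$-labelling $\varphi$ of $B$ makes the cluster small. There are at most $N^{|B|}$ such labellings, so a fixed one does this with probability at least $N^{-|B|}$. It is injective on $B$, so the labels $\xi_{\varphi(v)}$, $v\in B$, are independent samples. □

## 4 Lower Bound in the LOCAL Model

**Theorem 9** *Consider $\alpha$-approximation algorithms for r-gather, with $r$ part of the input, on $n$-vertex trees with $R^*\le3$.*

1. *For $1\le\alpha\le(\log n)^{1/4}$, a deterministic algorithm needs $\Omega\big(\frac{\log n}{\alpha^2\log\log n}\big)$ rounds.*
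2. *For $1\le\alpha\le(\log\log n)^{1/4}$, a randomized algorithm needs $\Omega\big(\frac{\log\log n}{\alpha^2\log\log\log n}\big)$ rounds.*

*Both bounds hold even if clusters of $\sqrt r$ points are accepted.*

**Proof.** Let $\beta=\lfloor3\alpha\rfloor$. Let $T$ be a small constant times the claimed bound, rounded down. For large $n$ we have $T\ge\beta$. Use the parameters (3). If the constant is small enough, then $N\le n$ and $|B_{L+1}(o)|\le n-r$. In part 2 we also have $N^{|B|}=n^{o(1)}$.

The instance is $B_{L+1}(o)$, with extra leaves attached to one of its deepest vertices so that there are $n$ vertices in all. Inside $B$, the edge colors serve as port numbers.

To see that $R^*\le3$, take a maximal set of vertices of degree at least $r$ with disjoint closed neighborhoods. These neighborhoods form clusters. Every vertex of degree at least $r$ is within distance 2 of a chosen vertex, and every other vertex is a leaf adjacent to a vertex of degree at least $r$.

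A $T$-round algorithm defines a $(T,\beta)$-rule. Run it on the $T$-view of $v$, and put $\sigma(v)=v$ if the view has repeated names or the output is not in $B_\beta(v)$. In a correct run, the algorithm and the rule agree on $B_{2\beta}(o)$, and the cluster of $o$ has at least $\sqrt r>Q$ vertices.

For part 1, take the labelling from Theorem 7. It gives distinct names to $B$, and we name the remaining vertices arbitrarily. The algorithm fails on this input.

For part 2, name the vertices by a random permutation and condition on any shared randomness. The label of a vertex is its name together with its private random bits. On $B$, these labels are within total variation distance $|B|^2/n$ of independent samples. By Lemma 8, the algorithm fails with probability at least $N^{-|B|}-|B|^2/n>1/n$. □

## 5 Lower Bound in MapReduce

Let $\mathcal A$ be a component-stable algorithm with factor $\alpha\le(\log\log n)^{1/4}$ that runs in $\mathcal R(n)$ rounds. It may output clusters of only $\sqrt r$ points. We use $\mathcal A$ to solve the cycle problem on $m$ vertices.

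Put $T=\beta=\lceil3(\log\log m)^{1/4}\rceil$ and use the parameters (3). Then
$$r^{O(T)}=\exp(O(T^3\log T))=(\log m)^{o(1)}.$$

### 5.1 The Hard Instance

A stable algorithm may read its whole component, so we need a component whose shape does not break symmetry. We use a construction of Biggs [7].

For each color $i$, let $s_i$ be the permutation of $B_{2L}(o)$ that swaps the ends of every color-$i$ edge in this ball and fixes the other vertices. Let $\Gamma$ be the Cayley graph of the group generated by these involutions, with identity $e$.

A nonempty word of length at most $2L$ with no two equal consecutive letters moves $o$. So $\Gamma$ is simple and $\Delta$-regular, and the natural map from $B$ to $B_L(e)$ is a bijection. Moreover $|\Gamma|\le|B_{2L}(o)|!=m^{o(1)}$, so every server can construct $\Gamma$.

Every input given to $\mathcal A$ will consist of $2m+1$ disjoint copies of $\Gamma$. Thus $n=(2m+1)|\Gamma|=m^{1+o(1)}$. A maximal family of disjoint closed neighborhoods shows that $R^*\le2$. For large $m$, a correct output therefore has radius at most $2\alpha\le\beta$.

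Let $\omega$ be the random string, and let $x:V(\Gamma)\to[n]$ name the vertices of one copy. Define $a(\omega,x)$ as the color sequence of the shortest path from $e$ to its center. If $x$ is not injective, or the center is not in $B_\beta(e)$, let it be the empty sequence. Stability makes this well defined.

Left multiplication by $v$ is a color-preserving automorphism of $\Gamma$. So the corresponding sequence at $v$ is $a(\omega,x(v\,\cdot))$.

**Lemma 10** *Let $x$ and $y$ be random namings of $\Gamma$, uniform subject to all $2|\Gamma|$ names being distinct. Let $x'$ agree with $x$ on $B_T(e)$ and with $y$ elsewhere. For large $m$,*
$$\Pr[a(\omega,x)\ne a(\omega,x')]\ge n^{-1/2}.$$

**Proof.** First let all names be independent and uniform in $[n]$, and call the resulting probability $\eta$. For fixed $\omega$, define a $(T,\beta)$-rule by taking the most likely value of $a(\omega,x)$ given the names on $B_T(e)$.

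If the conditional probabilities of the values are $p_w$, this rule differs from $a$ with probability $1-\max_w p_w\le1-\sum_w p_w^2$. The right side is the conditional probability that $a(\omega,x)\ne a(\omega,x')$. So the rule differs from $a$ at $e$ with probability at most $\eta$. By symmetry the same holds at every vertex.

Suppose $x$ is injective, $\mathcal A$ is correct on this copy, and the rule agrees with $a$ throughout $B_{2\beta}(e)$. Since $3\beta\le L$, the cluster of $e$ corresponds to a cluster of more than $Q$ vertices containing $o$ in $\mathbb T$. Lemma 8, applied for each $\omega$, therefore gives
$$N^{-|B|}\le\frac{|\Gamma|^2}{n}+\frac1n+|B|\,\eta .$$
The quantities $N^{|B|}$, $|\Gamma|$ and $|B|$ are all $n^{o(1)}$, so $\eta\ge n^{-o(1)}$. Conditioning on distinct names changes the probability by at most $4|\Gamma|^2/n$. □

### 5.2 Multiplying Permutations

Put $K=T+1$. The *layer* of $v\in V(\Gamma)$ is $\min(d_\Gamma(e,v),K)$. Algorithm 1 uses $\mathcal A$ to compose $K$ permutations.

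**Algorithm 1** Product

```
Input: permutations π_1, ..., π_K of a set X of size 2m
Output: the permutation π = π_K ∘ ... ∘ π_1
 1: build a graph G on V(Γ) × X; for each edge uv of Γ and z ∈ X:
 2:     if u, v are in the same layer, join (u,z) to (v,z)
 3:     if u, v are in layers j-1, j, join (u,z) to (v,π_j(z))
 4: add to G a spare copy of Γ
    ▷ in parallel, n independent trials for each pair (s,t) ∈ X × X
 5: name G by a random permutation of [n] and draw a string ω
 6: run A with string ω
 7: for every v in layer K, swap the names of (v,t) and the spare v
 8: run A again with string ω
 9: if the name output at (e,s) has changed, report π(s) = t
```

**Lemma 11** *Algorithm 1 takes $O(\mathcal R(n)+1)$ rounds and computes $\pi$ with probability $1-n^{-\omega(1)}$.*

**Proof.** The component of $(e,s)$ consists of the vertices $(v,\pi_j\circ\dots\circ\pi_1(s))$, where $j$ is the layer of $v$. It is a copy of $\Gamma$, so $G$ is an input of the required form. The vertices of this component in layer $K$ have second coordinate $\pi(s)$.

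If $t\ne\pi(s)$, line 7 does not touch the component. By stability, nothing is reported.

If $t=\pi(s)$, the two namings of the component are distributed as $x$ and $x'$ in Lemma 10. They agree on $B_\beta(e)$, so different values of $a$ imply different output names. All $n$ trials fail to report with probability at most $e^{-\sqrt n}$.

The namings are generated by sorting random keys, with error $n^{-\omega(1)}$. Everything other than the calls to $\mathcal A$ takes $O(1)$ rounds on polynomially many servers. □

### 5.3 Analysis

**Theorem 12** *Assume the 1-vs-2 cycles conjecture, and fix $\delta<1$. No component-stable MPC algorithm with $O(n^\delta)$ words per server computes a $(\log\log n)^{1/4}$-approximation of r-gather in $o(\log\log\log n)$ rounds. This holds even on $r$-regular graphs with $r\le\log n$, and even if clusters of $\sqrt r$ points are accepted. For a constant factor $\alpha$, it also holds when the input is the matrix of $\min(d_G,D)$ for a constant $D>2\alpha$.*

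**Proof.** Given an instance of the cycle problem, let $X$ be its set of $2m$ directed edges. Let $\pi$ send $(u,v)$ to $(v,w)$, where $w$ is the other neighbor of $v$. Then $\pi^{m/2}$ is the identity exactly when there are two cycles.

Write $m/2$ in base $K$. Horner's rule computes $\pi^{m/2}$ with $O(\log m/\log K)$ products of at most $K$ permutations each. We have $\log K=\Theta(\log\log\log m)$, so by Lemma 11 the total number of rounds is
$$O\left(\frac{(\mathcal R(n)+1)\log m}{\log\log\log m}\right).$$
Each server uses $m^{\delta+o(1)}$ words. If $\mathcal R(n)=o(\log\log\log n)$, this contradicts the conjecture.

For matrix input, compute the matrix before each call to $\mathcal A$. A correct solution has radius at most $2\alpha<D$, so it has the same radius in $d_G$. □

For each $m$, all inputs given to $\mathcal A$ are isomorphic. The theorem therefore remains true if the output may also depend on $R^*$, or on any other isomorphism invariant of the whole input.

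## 6 r-Gather in MapReduce

We now show that Theorem 12 is tight. As in [11], we start from nearest neighbors. Let $E_v$ be the $r$ points nearest to $v$, including $v$, with ties broken by name. Put $\rho=\max_v\max_{u\in E_v}d(u,v)$. Every point shares an optimal cluster with at least $r-1$ others, so $\rho\le2R^*$.

Let $\ell=C\ln n$ for a large constant $C$. Below, "with high probability" means with probability $1-n^{-c}$, where $c$ grows with $C$.

### 6.1 Bundles

**Lemma 13** *In $O(1)$ rounds, with high probability, the points can be partitioned into bundles of size at least $b$, where $r/b\le\ell^3$. Each bundle has its own leader, which is within distance $2\rho$ of all its points.*

**Proof.** If $r\le\ell^3$, use singletons and $b=1$. Otherwise make each point a leader with probability $\ell/r$. Let $\deg(y)=|\{v:y\in E_v\}|$. With high probability, every $E_v$ contains a leader, and every $y$ lies in $E_z$ for at most $2\ell(1+\deg(y)/r)$ leaders $z$. Condition on this.

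Each point $v$ independently picks a point $y$. With probability $1/2$ it picks itself, and otherwise it picks a uniform element of $E_v$. It then joins a uniformly random leader $z$ with $y\in E_z$. If there is no such leader, it joins the first leader in $E_v$.

In expectation, $(1+\deg(y)/r)/2$ points pick $y$. So a leader $z$ expects at least $1/(4\ell)$ points through each $y\in E_z$, and at least $r/(4\ell)$ in total. By the Chernoff bound, with high probability every leader gets at least $b=r/(8\ell)$ points. □

Put $s=\lceil r/b\rceil$. The *list* of a bundle with leader $z$ consists of the first $s$ bundles that meet $E_z$, or all of them if there are fewer. The bundles in a list contain at least $r$ points together, and their leaders are within $3\rho$ of $z$.

**Algorithm 2** r-Gather 16-approximation

```
Input: a distance matrix and r
Output: clusters
1: compute the sets E_v, the bundles and their lists
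   ▷ in parallel for all bundles
2: choose a uniformly random bundle from the list
3: a bundle chosen at least s times is a hub, and claims its choosers
4: a bundle is free if its list has no hub, no claimed bundle,
   and no bundle that occurs in at least s²ℓ lists
5: join two free bundles if their lists intersect, and compute
   a maximal independent set I of this graph
6: every bundle in I claims all bundles in its list
7: a claimed bundle takes the leader of its claimant as center
8: any other bundle finds a hub or a claimed bundle in its list, and
   takes the leader of that hub, or of that bundle's claimant, as center
```

### 6.2 Analysis

**Theorem 14** *Algorithm 2 computes a 16-approximation of r-gather in any metric with high probability. For every constant $\delta>0$, it runs in $O(\log\log\log n)$ MPC rounds with $O(n^\delta)$ words per server and $O(n^2)$ words in total. It is component-stable. On graphs with $R^*=O(1)$, it runs in $\mathrm{poly}(\log\log n)$ LOCAL rounds.*

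**Proof.** A bundle that occurs in at least $s^2\ell$ lists is chosen at least $s\ell$ times in expectation. With high probability all such bundles are hubs, and then the last condition in line 4 is redundant.

No bundle is claimed twice: it chooses only one bundle in line 2, and the lists of $I$ are disjoint and avoid earlier claims. Every hub and every member of $I$ claims at least $r$ points. So all clusters are large enough.

By line 4 and the maximality of $I$, every list contains a hub or a claimed bundle. So line 8 can be carried out. Each point is within $2\rho+3\rho+3\rho\le16R^*$ of its center.

Apart from the independent set, all steps use sorting and prefix sums on $O(n^2)$ words. The graph in line 5 has maximum degree at most $s^3\ell=\mathrm{polylog}\,n$. In a graph of maximum degree $\Delta'$, a maximal independent set can be computed with high probability in $O(\log\Delta')+\mathrm{poly}(\log\log n)$ LOCAL rounds [12, 18]. The balls inspected by this algorithm have $n^{o(1)}$ vertices here. They can be collected by repeated doubling [15] in $O(\log\log\log n)$ MPC rounds, after which the LOCAL algorithm is simulated on each ball.

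Each point reads its random bits at a position of the shared string determined by its name. A point for which an instruction cannot be carried out outputs itself. On a graph of minimum degree at least $r$, each $E_v$ lies in the closed neighborhood of $v$. All decisions then depend only on the component, so the algorithm is stable.

Finally, if $R^*=O(1)$, every step other than the independent set takes $O(1)$ LOCAL rounds. So does each round of communication in the graph of line 5. □

## 7 Conclusion and Open Problems

For every constant factor $\alpha\ge16$, the round complexity of component-stable r-gather with sublinear memory is of order $\log\log\log n$, assuming the 1-vs-2 cycles conjecture. For such algorithms, the assumption of few clusters in [2] can be removed, but not while keeping a constant number of rounds. Without any conjecture, the randomized LOCAL complexity on graphs with $R^*\le3$ is $(\log\log n)^{\Theta(1)}$.

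We do not know whether Theorem 12 holds without stability, which is known to matter for some other problems [10]. We also do not know whether the factor 16 can be lowered to 3 within the same number of rounds.

Theorem 6 does not mention clusters, and it may apply to other problems that require load to be concentrated near every vertex.
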